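# The Exact Noise Sensitivity of Signal Recovery with a Near Optimal Projection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Signal space iterative hard thresholding (SSIHT) recovers a signal that is sparse in an arbitrary dictionary, given a projection that is optimal up to a factor $C$. Its guarantee, due to Giryes and Elad, amplifies the noise energy by a factor larger than four, even when the noise is random. We determine the best possible factor. It is a function of $C$, the D-RIP constant, the norm of the measurement matrix and the coherence of the noise with the model. It has closed forms for adversarial and for white noise, and the latter tends to zero as $C\to1$. An averaged version of SSIHT attains it, and no decoder that sees the dictionary only through subexponentially many projections does better. For randomly oriented measurements we remove the condition on the matrix norm and express the optimal error through the whole spectrum. With Gaussian measurements in dimension $d$, it is asymptotically the error of least squares on a known subspace of dimension $(1-1/C)d$.**

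## I. Introduction

Let $x_0\in\mathbb R^d$ be a combination of at most $k$ columns (atoms) of a dictionary $D\in\mathbb R^{d\times n}$. We wish to estimate it from
$$y=Mx_0+e,$$
where $M\in\mathbb R^{m\times d}$ is known and $e$ is noise. When the atoms are strongly correlated, the representation of $x_0$ cannot be recovered, but the signal itself often can [2], [3]. Signal space methods do this by projecting repeatedly onto the set of sparse signals. Exact projection is intractable in general, so they assume a procedure whose squared error is within a factor $C$ of the optimum.

Building on [4], [5], Giryes and Elad [1] proved that SSIHT is stable with such a procedure, under a condition on $C$, the D-RIP constant $\delta_{2k}$ and the largest singular value $\sigma_M$ of $M$. Golbabaee and Davies [6] extended this type of guarantee to general model sets and inexact gradients. Both bounds on the squared error are at least $4\|e\|^2/(1-\delta_{2k})$, so neither shows any noise reduction. Examples in [6], [7] show that the plain iteration may fail when $(C-1)\sigma_M^2$ is large. They concern that iteration only.

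Noise reduction is known for sparse representations under the standard RIP [8]. In the signal space it is known given a second procedure that approximately maximizes the energy of the projection [9]; see also [7], [10]. Closest to our setting is the work of Nguyen, Needell and Woolf [11]. Under conditions of order $3k$, they bound the error by a restricted noise term plus a term proportional to $\sqrt{C-1}$. These works do not identify the smallest error that a near optimal projection allows.

In this work we find that error. Section II gives the definitions and Section III the algorithm. Section IV proves its guarantee, which holds whenever the conditions of [1] hold and always has a smaller constant. Section V proves a matching lower bound at every noise coherence. Section VI replaces $\sigma_M$ by the full spectrum of $M$.

## II. Preliminaries

Vector norms are Euclidean. We write $\Sigma_k$ for the set of signals spanned by at most $k$ atoms, and $P_T$ for the orthogonal projection onto the span of the atoms indexed by $T$.

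*Definition 2.1 ([2]):* The D-RIP constant $\delta_{2k}$ is the least $\delta$ for which $(1-\delta)\|x\|^2\le\|Mx\|^2\le(1+\delta)\|x\|^2$ on $\Sigma_{2k}$.

*Definition 2.2 ([1], [5]):* A procedure $\hat{\mathcal S}_k$ that returns at most $k$ indices is near optimal with constant $C$ if
$$\|z-P_{\hat{\mathcal S}_k(z)}z\|^2\le C\|z-x\|^2\qquad\text{for all }z\in\mathbb R^d,\ x\in\Sigma_k. \tag{1}$$

*Definition 2.3 (Problem $\mathcal P$):* Given $M$, such a procedure, and $y=Mx_0+e$ with $x_0\in\Sigma_k$, estimate $x_0$.

Throughout, $\delta<1$ is an upper bound on $\delta_{2k}$. We take $C>1$, which covers exact projections as well, and put
$$\kappa=\frac{1+\delta}{1-\delta},\qquad \epsilon=1-\frac1C,\qquad p=\kappa-\frac1C,\qquad q=\frac{\epsilon\,\sigma_M^2}{1-\delta}.$$

*Definition 2.4:* The restricted norm and the coherence of the noise are
$$\omega(e)=\max_{|T|\le 2k}\|P_TM^*e\|,\qquad \rho(e)=\min\Big\{1,\frac{\omega(e)}{\sqrt{1-\delta}\,\|e\|}\Big\},$$
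with $\rho(0)=0$.

Adversarial noise may have coherence one. White noise has coherence $O(\sqrt{k\log n/m})$ with high probability when $\kappa$ is bounded.

*Definition 2.5:* A *black-box decoder* receives $M$, $y$ and all the parameters. It may call $\hat{\mathcal S}_k$ at adaptively chosen points, and it sees the atoms returned. It has no other access to $D$. It may be randomized and computationally unbounded.

SSIHT and the algorithm below are black-box decoders.

## III. Averaged Signal Space Iterative Hard Thresholding

Algorithm 1 differs from SSIHT in two ways. It averages the projections instead of keeping only the last one, and it retains a fraction $\epsilon$ of the final gradient step.

---
**Algorithm 1** Averaged SSIHT

**Require:** $M$, $y$, $\hat{\mathcal S}_k$, $C$ and a step size $\mu>0$.

Set $x^0=0$ and $V^0=0$. For $t=0,1,2,\dots$:

1. Gradient step: $z^t=x^t+\mu M^*(y-Mx^t)$.
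2. Projection: $u^t=P_{\hat{\mathcal S}_k(z^t)}z^t$.
3. Gap: $\Gamma^t=V^t+\|z^t-x^t\|^2-\|z^t-u^t\|^2$.
4. Averaging: $x^{t+1}=x^t+\gamma(u^t-x^t)$ and $V^{t+1}=(1-\gamma)(V^t+\gamma\|u^t-x^t\|^2)$, where $\gamma\in[0,1]$ minimizes $\Phi^{t+1}=V^{t+1}+\mu\|y-Mx^{t+1}\|^2$.

**Output:** $\hat x=x^j+\epsilon(z^j-x^j)$, where $j$ is the iteration with the smallest gap.

---

By induction, $x^t=\mathbb EU$ and $V^t=\mathbb E\|U-x^t\|^2$ for a random signal $U$ with values in $\{0,u^0,\dots,u^{t-1}\}\subset\Sigma_k$. Step 4 is a Frank–Wolfe step [12] on the law of $U$, and the variance-penalized objective $\Phi$ has the form used in Q-aggregation [13].

The output need not be sparse. If a $k$-sparse estimate is required, one more projection provides it and multiplies the error norm by at most $1+\sqrt C$.

## IV. Algorithm Guarantees

In our notation, the result that we improve reads as follows.

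*Theorem 4.1 (Theorem 4.2 in [1]):* Let $\eta>0$. Suppose that $q<1$, that $1+\delta\le1/\mu\le\sigma_M^2$, and that $1/\mu<\frac{\eta}{1+\eta}(1+\sqrt{1-q})(1-\delta)$. After a number of iterations logarithmic in $\|y\|/\|e\|$, SSIHT satisfies
$$\|\hat x-x_0\|^2\le\frac{(1+\eta)^2}{1-\delta}\|e\|^2 .$$

The factor that replaces $(1+\eta)^2$ comes from a convex program in three real variables. Define
$$\mathcal K_\rho=\{(a,v,c):\ v\ge0,\ c^2\le a,\ c^2\le\rho^2(a+\kappa v)\},$$
$$G_\nu(a,v,c)=a-(1-p)v+2\nu(c-a)+q\nu^2(a-2c+1),\qquad G=\min_{0\le\nu\le1/q}G_\nu,$$
$$\Psi(\rho)=\sup\{a+pv:\ (a,v,c)\in\mathcal K_\rho,\ G(a,v,c)\ge0\}. \tag{2}$$
For $p,q<1$ we will show that
$$\Psi(1)=\frac1{1-\max\{p,q\}},\qquad
\Psi(0)=\begin{cases}\dfrac q{1-q}, & p(2-q)\le1,\\[2mm] \dfrac{q}{(1-p)(\sqrt p+\sqrt{p-q})^2}, & p(2-q)>1.\end{cases} \tag{3}$$
The corresponding normalized step sizes are
$$\nu_1=\frac1{\max\{p,q\}},\qquad \nu_0=\frac{\zeta}{1+\sqrt{1-q\zeta}},\quad\text{where }\zeta=\min\{2-q,\,1/p\}.$$

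**Theorem 4.2:** Consider the problem $\mathcal P$ with $p<1$ and $q<1$. Let $\xi>0$, and run Algorithm 1 for at least
$$t^*=c_1(1+\|e\|^2/\xi)^2\log(2+\|y\|^2/\xi)$$
iterations, where $c_1$ depends only on $p,q,\kappa$ and, in (a), on $\rho$.

(a) For every $\rho\in[0,1]$ there is a step size, depending only on these parameters, such that $\rho(e)\le\rho$ implies
$$\|\hat x-x_0\|^2\le\frac{\Psi(\rho)}{C(1-\delta)}\|e\|^2+\xi. \tag{4}$$

(b) With $\mu=\nu_1/(1-\delta)$, for every $e$,
$$\|\hat x-x_0\|^2\le\frac{\|e\|^2}{\min\{1-(2C+1)\delta,\ C(1-\delta)-(C-1)\sigma_M^2\}}+\xi. \tag{5}$$

(c) With $\mu=\nu_0/(1-\delta)$, for every $e$,
$$\|\hat x-x_0\|\le\sqrt{\frac{\Psi(0)}{C(1-\delta)}}\,\|e\|+\frac{4\Psi(1)}{\sqrt C(1-\delta)}\,\omega(e)+\sqrt\xi. \tag{6}$$

When $\xi$ is a fixed fraction of $\|e\|^2$, the number of iterations is logarithmic, as in Theorem 4.1. For $e=0$ the convergence is geometric.

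To compare the two theorems, put $s=\sqrt{1-q}$. The conditions of Theorem 4.1 give $\kappa<1+s$, $q\ge\epsilon\kappa$ and $1+\eta>(1+s)/(1+s-\kappa)\ge2$. Hence
$$0<(1+s-\kappa)^2\le s^2-(\kappa-1)^2\le\min\{1-q,\ \kappa(1-p)\}.$$
Thus $p<1$ and $\Psi(1)<(1+\eta)^2$. The table lists the coefficient of $\|e\|^2$ for the example of [1], in which $C=1.05$ and $\sigma_M^2=5$.

| $\delta$ | Theorem 4.1, best $\eta$ | Theorem 4.2, $\rho=1$ | Theorem 4.2, $\rho=0$ |
|---|---|---|---|
| 0.10 | 9.5 | 1.45 | 0.38 |
| 0.25 | 175 | 4.44 | 0.65 |
| 0.31 | no guarantee | 25.6 | 2.90 |

*Corollary 4.3:* Let $e\sim\mathcal N(0,\sigma^2I)$, $n\ge2k$ and $u>0$. In case (c), with probability at least $1-2\exp(-u)$, every $x_0\in\Sigma_k$ is recovered with
$$\|\hat x-x_0\|\le\sigma\sqrt{\frac{\Psi(0)\,m}{C(1-\delta)}}+O\Big(\Psi(1)\,\sigma\sqrt{k\log(n/k)+u}\Big)+\sqrt\xi .$$

*Proof:* Gaussian concentration and a union bound over supports give $\|e\|\le\sigma(\sqrt m+\sqrt{2u})$ and
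$$\omega(e)\le\sigma\sqrt{1+\delta}\Big(\sqrt{2k}+\sqrt{2\log\tbinom n{2k}+2u}\Big).$$
Substitute these in (6). □

A term $\sigma^2k\log(n/k)$ in the squared error is needed already for $D=I$ [14]. The other term is the price of the inexact projection, and Section V shows that its constant is exact.

We prove the theorem through three lemmas. Fix an iteration, drop the index $t$, and write
$$h=x-x_0,\qquad B=\|h\|^2,\qquad X=2\langle h,z-x\rangle+\epsilon\|z-x\|^2,$$
$$Y=\|x+\epsilon(z-x)-x_0\|^2,\qquad \Gamma_+=\max\{\Gamma,0\}.$$
The first lemma controls the iterate although it is not sparse. Its variance argument is familiar from proofs of Kirszbraun's extension theorem.

*Lemma 4.4:* At every iteration,
$$Y=B+\epsilon X,\qquad V-\Gamma\le C(B+X). \tag{7}$$
If a matrix $A$ satisfies $\alpha\|x'\|^2\le\|Ax'\|^2\le\beta\|x'\|^2$ for all $x'\in\Sigma_{2k}$, and $g$ is any vector, then
$$\alpha(B+V)\le\|Ah\|^2+\beta V,\qquad |\langle g,h\rangle|\le\sqrt{B+V}\max_{|T|\le2k}\|P_Tg\|. \tag{8}$$

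*Proof:* The identity in (7) follows by expanding $Y$. By (1),
$$V-\Gamma=\|z-u\|^2-\|z-x\|^2\le C\|h+z-x\|^2-\|z-x\|^2=C(B+X).$$
Let $U'$ be an independent copy of $U$. Both $U-x_0$ and $U-U'$ lie in $\Sigma_{2k}$, and $\mathbb E\|U-x_0\|^2=B+V$. Therefore
$$\alpha(B+V)\le\mathbb E\|A(U-x_0)\|^2=\|Ah\|^2+\tfrac12\mathbb E\|A(U-U')\|^2\le\|Ah\|^2+\beta V.$$
The last claim follows from $\langle g,h\rangle=\mathbb E\langle g,U-x_0\rangle$ and the Cauchy–Schwarz inequality. □

The second lemma shows that a small gap is reached quickly.

*Lemma 4.5:* Let $\|Mx'\|^2\le\beta\|x'\|^2$ on $\Sigma_{2k}$, $b=1+\mu\beta$ and $\xi'>0$. Suppose that $\Phi^t\le K\Gamma^t$ whenever $\Gamma^t>\xi'$. Then $\Gamma^t\le\xi'$ for some
$$t\le1+16b^2K^2\log(2+2b\mu\|y\|^2/\xi').$$

*Proof:* Suppose $\Gamma>0$, and put $r=y-Mx$, $w=u-x$ and $S=\|w\|^2+V$. Then $\Gamma=V-\|w\|^2+2\mu\langle r,Mw\rangle$ and $\|Mw\|^2\le\mathbb E\|M(u-U)\|^2\le\beta S$. It follows that
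$$\Gamma+S\le2V+2\mu\|r\|\sqrt{\beta S}\le2V+2\mu^2\beta\|r\|^2+S/2.$$
So $\Gamma\le2b\Phi$ and $S\le4b\Phi$. A step of length $\gamma$ gives the objective value
$$\Phi-\gamma\Gamma+\gamma^2(\mu\|Mw\|^2-\|w\|^2)\le\Phi-\gamma\Gamma+4b^2\gamma^2\Phi .$$
The admissible choice $\gamma=\Gamma/(8b^2\Phi)$ lowers $\Phi$ by at least $\Gamma^2/(16b^2\Phi)$. If $\Gamma^0,\dots,\Gamma^t$ all exceed $\xi'$, then
$$\xi'<\Gamma^t\le2b\Phi^t\le2b\mu\|y\|^2\exp\big(-t/(16b^2K^2)\big),$$
which proves the claim. □

The third lemma treats the program (2). Call $(\nu,\Lambda)\in[0,1/q]\times[0,\infty)$ a *certificate* for $\rho$ if
$$a+pv+\Lambda G_\nu(a,v,c)\le\Psi(\rho)\qquad\text{on }\mathcal K_\rho. \tag{9}$$

*Lemma 4.6:* Let $p,q<1$. Then (3) holds, and $(\nu_1,1/(\nu_1-1))$ and $(\nu_0,1/(\zeta-1))$ are certificates for $\rho=1$ and $\rho=0$, respectively. Every $\rho\in[0,1]$ has a certificate. Every certificate satisfies $\Lambda\ge p/(1-p)\ge C-1$ and $\nu(2-q\nu)>1$.

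*Proof:* On $\mathcal K_\rho$ we have $a-2c+1\ge(c-1)^2$, so $G_\nu$ is convex in $\nu$. We also use the expansion
$$G_\nu=\big(1-\nu(2-q\nu)\big)a-(1-p)v+2\nu(1-q\nu)c+q\nu^2. \tag{10}$$

*The case $\rho=1$.* Since $q\nu_1\le1$, we have $G_{\nu_1}\le a-(1-p)v+\nu_1(1-a)$. For $\Lambda=1/(\nu_1-1)\ge p/(1-p)$ this gives
$$a+pv+\Lambda G_{\nu_1}\le\Lambda\nu_1=\frac1{1-\max\{p,q\}}.$$
The points $(1,\frac1{1-p},1)$ and $(\frac1{1-q},0,1)$ lie in $\mathcal K_1$ and have $G=0$. One of them attains the bound.

*The case $\rho=0$.* Here $c=0$. We have $\nu_0(2-q\nu_0)=\zeta$ and $\nu_0\le1$, with $\nu_0=1$ when $\zeta=2-q$. For $\Lambda=1/(\zeta-1)$, (10) gives
$$a+pv+\Lambda G_{\nu_0}=\Lambda q\nu_0^2-\big(\Lambda(1-p)-p\big)v\le\Lambda q\nu_0^2 .$$
Take $a=q\nu_0/(1-q\nu_0)$ and $v=a(1-\nu_0)/(1-p)$. At this point $G_\nu$ is minimized by $\nu_0$, and $G=0$. Either $v=0$ or $\zeta=1/p$, so equality holds above. Hence $\Psi(0)=q\nu_0^2/(\zeta-1)$, which is (3).

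*General $\rho$.* The set $\mathcal K_\rho$ is convex, $G$ is concave, and $\Psi(\rho)\le\Psi(1)<\infty$. Moreover $G(a,0,0)=a-a^2/(q(a+1))>0$ for small $a>0$. By Lagrange duality under Slater's condition, there is $\Lambda\ge0$ with $a+pv+\Lambda G\le\Psi(\rho)$ on $\mathcal K_\rho$.

The left side of (9) is affine in $(a,v,c)$, and is continuous and convex in $\nu$ on a compact interval. By the minimax theorem [15], the minimum over $\nu$ and the supremum over $\mathcal K_\rho$ may be exchanged. This yields a certificate.

Finally, set $c=0$ in (9). Letting $v\to\infty$ gives $\Lambda\ge p/(1-p)$, which is at least $C-1$ because $p\ge\epsilon$. Letting $a\to\infty$ gives $\nu(2-q\nu)\ge1+1/\Lambda$. □

*Proof of Theorem 4.2:* Divide $M,y,e$ by $\sqrt{1-\delta}$ and replace $\mu$ by $\nu=(1-\delta)\mu$. The iterates do not change. The restricted isometry bounds become $1$ and $\kappa$, and $\epsilon\sigma_M^2=q$. The new restricted noise norm $\omega$ is the original one divided by $1-\delta$.

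Choose a certificate $(\nu,\Lambda)$, using the explicit ones in (b) and (c). Let $\xi'$ be a sufficiently small constant multiple of $\xi$, and set
$$E=\|e\|^2+\xi',\qquad a=\|Mh\|^2/E,\qquad v=V/E,\qquad c=\langle Mh,e\rangle/E.$$
By (8) and the Cauchy–Schwarz inequality,
$$B/E\le a+(\kappa-1)v,\qquad c^2\le a,\qquad c^2\le\omega^2(a+\kappa v)/E. \tag{11}$$
Since $z-x=\nu M^*(e-Mh)$, we also have $X/E\le2\nu(c-a)+q\nu^2(a-2c+1)$. Substituting these bounds in (7) yields
$$G_\nu\ge-\Gamma_+/E,\qquad CY/E\le a+pv+(C-1)G_\nu . \tag{12}$$

The first inequality in (12), together with (10), gives
$$\big(\nu(2-q\nu)-1\big)a+(1-p)v\le2\nu\sqrt a+q\nu^2+\Gamma_+/E.$$
Both coefficients on the left are positive. Hence $a+v=O(1+\Gamma_+/E)$ and $\Phi=O(E+\Gamma_+)$. Lemma 4.5 applies with $K=O(1+\|e\|^2/\xi')$, so the selected iteration has $\Gamma\le\xi'$. We work with this iteration from now on.

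If $\rho(e)\le\rho$, then $(a,v,c)\in\mathcal K_\rho$ by (11). From (9), (12) and $\Lambda\ge C-1$,
$$CY/E\le\Psi(\rho)-(\Lambda-C+1)G_\nu\le\Psi(\rho)+\Lambda\xi'/E.$$
Undoing the normalization proves (a). Part (b) is the case $\rho=1$.

For (c), put $S=a+\Lambda(1-p)v$ and $S'=S+\Lambda(G_{\nu_0}+\xi'/E)$. By (12) and Lemma 4.6, both $S$ and $CY/E$ are at most $S'$. Since $\kappa<2$ and $\Lambda(1-p)\ge1/\zeta\ge1/2$, we have $a+\kappa v\le4S$. Now (10) and (11) give
$$S'=\Psi(0)+\frac{\Lambda\xi'}E+2\Lambda\nu_0(1-q\nu_0)c\le\Psi(0)+\frac{\Lambda\xi'}E+4\Lambda\omega\sqrt{S'/E}.$$
Therefore $\sqrt{CY}\le\sqrt{\Psi(0)E+\Lambda\xi'}+4\Lambda\omega$. As $\Lambda\le\Psi(1)$, this is (6). □

## V. Optimality of the Guarantees

We now show that the constant in (4) cannot be lowered. As in [7], the projection withholds the true support for as long as (1) permits. To handle every decoder, we place the signal in a random direction, a standard device in oracle complexity [16].

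**Theorem 5.1:** Fix $k\ge1$, $C>1$, $\delta>0$ and $\sigma_M^2\ge1+\delta$ with $p,q<1$. Fix also $\rho\in[0,1]$ and $\tau\in(0,1)$. There is $c_2>0$ such that, for all large $m$, there are a matrix $M$ with $m$ rows and norm $\sigma_M$, and a random instance $(D,\hat{\mathcal S}_k,x_0,e)$ of $\mathcal P$, with the following property.

For every black-box decoder that makes at most $\exp(c_2m)$ calls, with probability at least $1-\tau$ we have $\delta_{2k}\le\delta$ and
$$\|\hat x-x_0\|^2\ge(1-\tau)\frac{\Psi(\rho)}{C(1-\delta)}\|e\|^2 .$$
If $\rho>0$, then $\rho(e)\le\rho$ on the same event. If $\rho=0$, then $e$ is white Gaussian noise, independent of the rest of the instance.

*Proof:* We use the normalization from the proof of Theorem 4.2. The squared norm of $M$ is then $\ell=q/\epsilon\ge\kappa$.

*Step 1: parameters.* Take a feasible point of (2) with value above $(1-\tau)\Psi(\rho)$. If $c>\min\{a,1\}$, lower $c$ to this minimum. Feasibility is preserved, because the minimum of $G_\nu$ is then attained at $\nu=0$ or $\nu=1/q$, where $G_\nu$ does not depend on $c$.

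Next, move slightly towards a point with $c=0$, $v>0$ and $G>0$. We obtain $v>0$, $G>0$, $c\le\min\{a,1\}$ and $c^2<a$, and also $c^2<\rho^2(a+\kappa v)$ if $\rho>0$. The unconstrained minimizer of $G_\nu$ lies in $[0,1/q]$, so
$$G=a-(1-p)v-W/\epsilon,\qquad W:=\frac{(a-c)^2}{\ell(a-2c+1)}.$$
For $B_0=a+(\kappa-1)v$, the inequality $G>0$ reads $v/C+W/\epsilon<B_0$. It implies $C(B_0-W)>a+pv$. Choose $\kappa'$ just below $\kappa$, and $B$ just below $a+(\kappa'-1)v$. Then
$$1<\frac{a+\kappa'v}{B+v}<\kappa'<\kappa,\qquad \frac vC+\frac W\epsilon<B,\qquad C(B-W)>(1-\tau)\Psi(\rho), \tag{13}$$
and $c^2<\rho^2(B+v)$ if $\rho>0$. In particular $a<\ell B$. Below, $\theta>0$ is a sufficiently small constant, and the implied constants do not depend on $\theta$ or $m$.

*Step 2: the instance.* Let $N=m-2k$ and $\mathbb R^d=\mathcal F\oplus\mathbb R^N\oplus\mathbb R^N$. The space $\mathcal F$ has an orthonormal basis consisting of $f_0$, $f_1$ and $g_{\pm,j}$, $1\le j<k$. Set $M(f,x',x'')=(\sqrt{\kappa'}f,\sqrt\ell\,x')$.

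Let $e\sim\mathcal N(0,I/N)$ and $w=(0,w'/\sqrt\ell,w'')$. The entries of $w'$ and the last $N$ entries of $e$ form independent centered Gaussian pairs with covariance
$$\frac1N\begin{pmatrix}a&-c\\-c&1\end{pmatrix}.$$
Independently, $w''\sim\mathcal N(0,(B-a/\ell)I/N)$. Let $g_{0,1},\dots,g_{0,k-1}\perp\mathcal F$ be further independent centered Gaussian vectors, with covariances $\kappa'I/(\ell N)$ and $(1-\kappa'/\ell)I/N$ on the two blocks. Put
$$x_0=f_0/\theta+w,\qquad x_\pm=f_0/\theta\pm\sqrt v\,f_1 .$$

The dictionary has three groups of $k$ atoms. Group $i\in\{0,+,-\}$ consists of the vectors $g_{i,j}$ and the atom $\sum_jg_{i,j}+\theta^2x_i$, so its span contains $x_i$. We call the groups $\pm$ *visible*. They are deterministic and lie in $\mathcal F$. The procedure $\hat{\mathcal S}_k$ returns the best visible support, with ties broken in a fixed order, if that support satisfies (1). Otherwise it returns an optimal support.

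Write $w=w_y+w_\perp$ with $w_y=\mathbb E[w\mid y]$. The *hidden vectors* $w_\perp,g_{0,1},\dots,g_{0,k-1}$ are Gaussian, are independent of $y$, and have covariances of norm $O(1/N)$. For large $N$, the following holds with probability at least $1-\tau/2$. All inner products among the $f_i$, the $g_{i,j}$, $w$, $w_y$ and $w_\perp$, and among their images under $M$ and $e$, are within $\theta$ of their means. We work on this event. In particular, up to $O(\theta)$,
$$\|w\|^2=B,\quad\|w_y\|^2=W,\quad\|w_\perp\|^2=B-W,$$
$$\|Mw\|^2=a,\quad\langle Mw,e\rangle=-c,\quad\|e\|^2=1.$$

*Step 3: D-RIP and coherence.* A vector spanned by a proper subset of group $i$ has the form
$$g+O(\theta\|g\|),\qquad g\in\operatorname{span}\{g_{i,j}\}_j. \tag{14}$$
Indeed, if the last atom is used, then some $g_{i,j}$ is omitted. The coefficient of the last atom is then the $j$-th coordinate of $g$, and $\|\theta^2x_i\|=O(\theta)$.

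A set of $2k$ atoms contains at most two complete groups. Hence every vector in $\Sigma_{2k}$ is within relative distance $O(\theta)$ of the span of all the $g_{\cdot,j}$, one vector $\theta x_i=f_0+O(\theta)$, and one difference $x_i-x_{i'}$.

These spanning vectors have norms of order one and are orthogonal up to $O(\theta)$. The same is true of their images. Up to $O(\theta)$, $M$ multiplies their squared norms by $\kappa'$ or by $(a+\kappa'v)/(B+v)$. By (13), the restricted isometry bounds $1$ and $\kappa$ hold.

Among these vectors, only $x_0-x_\pm$ can have a correlation with $M^*e$ larger than $O(\theta)$. Thus $\omega\le|c|/\sqrt{B+v}+O(\theta)$, which gives $\rho(e)\le\rho$ when $\rho>0$. When $\rho=0$ we have $c=0$, so $e$ is independent of the rest of the instance.

*Step 4: the signal stays hidden.* Let $z'$ be the component of $z$ orthogonal to $\mathcal F$. Call $z$ *blind* if $|\langle z',g\rangle|\le\theta\|z'\|$ for every hidden vector $g$. We claim that the best visible support satisfies (1) at every blind $z$. Let $|T|\le k$.

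Suppose first that $T$ is not the complete group $0$. Let $T'$ be its visible part and $r=z-P_{T'}z$, so that $\|z'\|\le\|r\|$. By (14), every $x$ in the span of $T$ is a vector in the span of $T'$ plus $g+O(\theta\|g\|)$, where $g\in\operatorname{span}\{g_{0,j}\}_j$. Since $g\perp\mathcal F$, we have $\|g\|\le2\|x\|$, and blindness gives $|\langle r,x\rangle|=O(\theta)\|r\|\|x\|$. Therefore
$$\|z-P_Tz\|^2\ge(1-O(\theta^2))\|r\|^2\ge\|r\|^2/C.$$

Now let $T$ be the complete group $0$. Write $z=sf_0/\theta+\bar z$ with $\bar z\perp f_0$, and let $t=\|\bar z\|$. The squared error of the best visible support is at most
$$\min_\pm\|z-sx_\pm\|^2\le t^2+vs^2.$$
The vector $z-sx_0=\bar z-sw$ has inner products $O(\theta)(t+|s|)$ with the nearly orthonormal basis $\theta x_0,g_{0,1},\dots,g_{0,k-1}$ of the span of $T$. Also $|\langle\bar z,w\rangle|\le(\|w_y\|+\theta)t$. Hence
$$\|z-P_Tz\|^2\ge t^2-2\sqrt W\,t|s|+Bs^2-O(\sqrt\theta)(t^2+s^2).$$
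The quadratic form $(C-1)t^2-2C\sqrt W\,ts+(CB-v)s^2$ is positive definite by the second condition in (13). For small $\theta$ we obtain $C\|z-P_Tz\|^2\ge t^2+vs^2$, which proves the claim.

*Step 5: the error.* Run the decoder against the procedure that always returns the best visible support. Its queries and its output are then independent of the hidden vectors. By the Gaussian tail bound, each query fails to be blind with probability $\exp(-\Omega(\theta^2N))$. The same holds for $z=\hat x-f_0/\theta-w_y$.

For small $c_2$, all these vectors are blind with probability at least $1-\tau/2$. By Step 4, this run then coincides with the true run, and
$$\|\hat x-x_0\|^2=\|z-w_\perp\|^2\ge\|w_\perp\|^2-\theta^2\ge B-W-O(\theta).$$
The last condition in (13) completes the proof. □

## VI. Beyond the Largest Singular Value

Theorem 5.1 concerns the worst matrix with given $\delta$ and $\sigma_M$. For a randomly oriented matrix we can use the whole spectrum. Put $d_C=(1-1/C)d$ and assume $\operatorname{rank}M>d_C$. There is a unique $\lambda>0$ for which
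$$H=M^*(MM^*+\lambda I)^{-1}M\qquad\text{satisfies}\qquad\operatorname{tr}H=d_C.$$
Let $\chi=1-\operatorname{tr}H^2/\operatorname{tr}H$. We apply Algorithm 1 with $\mu=1$ to
$$(\tilde M,\tilde y)=\epsilon^{-1/2}(MM^*+\lambda I)^{-1/2}(M,y).$$
A trace-normalized ridge step of this kind is used in orthogonal and vector approximate message passing [17], [18]. Here $\lambda$ is determined by $C$ and $M$, and the noise level need not be known.

**Theorem 6.1:** Consider a sequence of problems in which $C$ is bounded, $\chi$ is bounded away from zero, and $k\log(2n)=o(d_C)$. Let $e\sim\mathcal N(0,\sigma^2I)$ be independent of $M$, put $R=\sigma^2d/\lambda$, and fix $\tau\in(0,1)$.

(a) Let $D$ and $M_0$ be arbitrary, and let $M=M_0Q$ with $Q$ a uniformly random orthogonal matrix. With probability tending to one, for every $x_0\in\Sigma_k$ and every near optimal procedure,
$$\|\hat x-x_0\|^2\le(1+\tau)R/C$$
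after $O\big((m/d_C)^2\log(2+\|\tilde y\|^2/R)\big)$ iterations.

(b) For every such sequence of matrices, randomly oriented or not, there are a random dictionary, procedure and signal, independent of $e$, with the following property. Every black-box decoder that makes $\exp(o(d_C))$ calls has $\|\hat x-x_0\|^2\ge(1-\tau)R/C$ with probability tending to one.

*Proof:* The estimates below hold with probability tending to one.

(a) Put $J=M^*(MM^*+\lambda I)^{-1}$ and $F=2H-H^2$. Then $JJ^*=H(I-H)/\lambda$, $0\preceq F\preceq I$ and $\operatorname{tr}F=(1+\chi)d_C$. Since $\epsilon(z-x)=Je-Hh$, the identity in (7) gives
$$\epsilon X=-h^*Fh+2\langle h,(I-H)Je\rangle+\|Je\|^2. \tag{15}$$

Let $x'$ be a fixed unit vector. Writing $Qx'$ as a normalized Gaussian vector and applying Bernstein's inequality shows that $x'^*Fx'$ has relative deviation more than $\theta\in(0,1)$ from $\operatorname{tr}F/d$ with probability $O(\exp(-\Omega(\theta^2d_C)))$. The same holds for $H$. Take a $1/4$-net of the unit sphere of each $2k$-atom span, as in [19]. These nets have $\exp(o(d_C))$ points in total, so uniformly on $\Sigma_{2k}$,
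$$x'^*Hx'=(1+o(1))\,\epsilon\|x'\|^2,\qquad x'^*Fx'=(1+o(1))\,\epsilon(1+\chi)\|x'\|^2 .$$
By (8) with $A=F^{1/2}$, we get $h^*Fh\ge\epsilon(1+\chi)B-o(\epsilon)(B+V)$.

The covariance of $(I-H)Je$ is at most $\sigma^2H/\lambda$, whose restriction to any $2k$-atom span has norm at most $2\epsilon R/d$. Gaussian concentration and a union bound give
$$\max_{|T|\le2k}\|P_T(I-H)Je\|=o(\epsilon\sqrt R).$$
Chebyshev's inequality gives $\|Je\|^2=(1+o(1))\epsilon\chi R$. Inserting these estimates and (8) in (15), we obtain at every iteration
$$X\le\chi R-(1+\chi)B+o(1)(B+V+R). \tag{16}$$
By (7),
$$V/C+\chi B\le\chi R+\Gamma_++o(1)(B+V+R). \tag{17}$$

Thus $B+V=O(R+\Gamma_+)$. Also $\|\tilde Mh\|^2\le2(B+V)$, and the transformed noise has energy at most $\|e\|^2/(\epsilon\lambda)\le2Rm/d_C$. So $\Phi=O(\Gamma_++Rm/d_C)$. For any fixed $\tau'>0$, Lemma 4.5 gives $\Gamma\le\tau'R$ within the stated number of iterations.

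At the selected iteration, (17) gives $B\le(1+\tau'/\chi+o(1))R$. Since $0\le1-\epsilon(1+\chi)\le1$, (16) yields
$$Y=B+\epsilon X\le\big(1-\epsilon(1+\chi)\big)B+\epsilon\chi R+o(R)\le R/C+(\tau'/\chi+o(1))R.$$
A small $\tau'$ proves (a).

(b) Let $\lambda'=(1+\tau)\lambda$, and define $H'$ from $\lambda'$ as $H$ was defined from $\lambda$. The dictionary has the single atom $x_0\sim\mathcal N(0,\sigma^2I/\lambda')$. The procedure returns the empty support whenever (1) allows it, that is, whenever
$$\langle z,x_0\rangle^2\le\epsilon\|z\|^2\|x_0\|^2. \tag{18}$$

An eigenvalue $s$ of $H$ corresponds to the eigenvalue $s/(1+\tau(1-s))\le s-\tau s(1-s)/2$ of $H'$. Hence $\operatorname{tr}H'\le(1-\tau\chi/2)d_C$. The vector $x_y=\mathbb E[x_0\mid y]$ has covariance $\sigma^2H'/\lambda'$, so
$$\|x_y\|^2\le(1-\tau\chi/2+o(1))\,\epsilon\|x_0\|^2.$$
The remainder $x_\perp=x_0-x_y$ is independent of $y$ and has covariance $\sigma^2(I-H')/\lambda'$.

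Run the decoder with all answers empty. Its $\exp(o(d_C))$ queries are independent of $x_\perp$, so they all satisfy $|\langle z,x_\perp\rangle|\le o(\sqrt\epsilon)\|z\|\|x_0\|$. They therefore satisfy (18), and this run is the true run. The vector $\hat x-x_y$ from this run is also independent of $x_\perp$. Consequently
$$\|\hat x-x_0\|^2\ge(1-o(1))\|x_\perp\|^2\ge(1-o(1))\frac{R}{C(1+\tau)},$$
which proves (b). □

As an example, let $M$ have independent $\mathcal N(0,1/m)$ entries, fix $C$, and let $m/d$ converge to a limit in $(\epsilon,1]$. By the Marchenko–Pastur law [20], the quantity $s=d^{-1}\operatorname{tr}(M^*M+\lambda I)^{-1}$ satisfies $\lambda s+s/(1+sd/m)=1$ in the limit. Our choice of $\lambda$ means that $\lambda s=1/C$. It follows that $\lambda$ and $\chi$ have positive limits, and the optimal error is
$$\frac RC=\sigma^2ds=(1+o(1))\,\frac{\sigma^2d_C}{1-d_C/m}.$$
This is the asymptotic error of least squares on a known subspace of dimension $d_C$. For these matrices $\sigma_M^2$ approaches $(1+\sqrt{d/m})^2\ge4$, so Theorem 4.1 gives no guarantee once $C>4/3$.

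## VII. Conclusion

We have determined how accurately a signal can be recovered with a near optimal projection. In terms of the D-RIP constant and $\sigma_M$, the factor $(1+\eta)^2$ of [1] can be replaced by $\Psi(\rho)/C$, and this value is optimal at every noise coherence. For randomly oriented measurements and white noise, the optimal error is $\sigma^2d/(C\lambda)$ to first order.

The lower bounds apply to black-box decoders with $C>1$. They do not exclude better results for methods that exploit the entries of a particular dictionary. For white noise, the exact constant remains open when the $k\log n$ term is comparable to the error caused by the projection.
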